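# Eigenspaces, Source Conditions and Lavrentiev Regularization for Infinitely Smoothing Problems in Inhomogeneous Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ill-posed equations $Ax=y$ in $L^2(\Omega)$, where $\Omega\subset\mathbb R^d$ $(d\ge2)$ is bounded and open, $A$ is the compression of $f(\sqrt L)$ to $\Omega$, and $L=-\operatorname{div}(a\nabla)$. The coefficient $a$ is a uniformly elliptic, Lipschitz, long-range perturbation of the identity. The function $f$ decreases from $f(0+)=1$ faster than exponentially and satisfies a doubling condition. Examples are backward heat conduction and band limitation. We prove that the spectral subspaces of $A$ are asymptotically spaces of polynomials associated with $L$. This yields the leading term of the eigenvalue counting function, which depends neither on the medium nor on $\Omega$, and it characterizes all source sets of logarithmic type. For each individual solution we bound the worst case error of Lavrentiev regularization with the rule of Raus from above and below in terms of best polynomial approximation. The main tool is a Carleman estimate for $L^m$ in which $m$ may be as large as the Carleman parameter.

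**Keywords:** *Ill-posed problems, Lavrentiev regularization, general source conditions, eigenvalue asymptotics, Carleman estimates, order optimal error bounds, backward heat conduction*

**AMS subject classification:** 65J20, 35R25, 47B06

## 1. Introduction

Let $A$ be a bounded, non-negative, self-adjoint and injective operator on a Hilbert space. We wish to recover the solution $x^\dagger$ of $Ax=y$ from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. The *method of Lavrentiev regularization* uses

$$x_\alpha^\delta=(A+\alpha I)^{-1}y^\delta. \tag{1.1}$$

Nair and Tautenhahn [13] proved that (1.1), combined with the rule of Raus [15], is order optimal on the *general source sets*

$$M_{\varphi,E}=\{\varphi(A)v:\ \|v\|\le E\} \tag{1.2}$$

for a class of concave functions $\varphi$. To apply such a theorem one has to know which functions belong to (1.2). For infinitely smoothing operators this is mostly known in cases where $A$ can be diagonalized (see [6]). Thus [13] uses the Fourier transform to treat backward heat conduction in the homogeneous plane, and obtains the rate $[\ln\frac1\delta]^{-p/2}$ for solutions in $H^p$.

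The Fourier transform no longer diagonalizes the problem if the unknown is confined to a bounded region or if the medium is inhomogeneous. Our aim is to determine the source sets when both happen. We consider

$$Ax=\big(f(\sqrt L)\,x\big)\big|_\Omega\quad(x\in L^2(\Omega)),\qquad L=-\operatorname{div}(a\nabla)\ \text{ on }\mathbb R^d, \tag{1.3}$$

where $x$ is extended by zero. The medium is Lipschitz and becomes homogeneous at infinity at some power rate, however small (Assumption A1). No analyticity or non-trapping condition is imposed. The function $f$ is monotone, decays faster than exponentially and satisfies a doubling condition (Assumption A2).

We associate with $L$ spaces $\mathcal P_n$ of *$L$-polynomials of degree at most $n$*, and with $f$ an explicit function $N$. Our main theorem says that the eigenfunctions of $A$ with eigenvalues at least $e^{-\tau}$ span a space which lies, up to exponentially small angles, between $\mathcal P_{(1-\varepsilon)N(\tau)}$ and $\mathcal P_{(1+\varepsilon)N(\tau)}$. For heat conduction, $f(k)=e^{-k^2}$, it has the following consequences.

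- The eigenvalues satisfy $\ln(1/\lambda_j)\sim d^{-1}(d!\,j)^{1/d}\ln j$, for every such medium and every $\Omega$. The singular values obey the same law if the temperature is measured on any other bounded open set.
- Let $x_n$ be the component of $x$ of degree $n$. If $\varphi(\lambda^2)\ge c\varphi(\lambda)$, then $x\in R(\varphi(A))$ if and only if $\sum\varphi(1/n!)^{-2}\|x_n\|^2<\infty$.
- The best possible accuracy on balls of $H^p(\Omega)$ is of order $[\ln\ln\frac1\delta/\ln\frac1\delta]^p$, and (1.1) with the rule of Raus attains it. Here $0<p<2$, or $p>0$ if $a$ is smooth.

The closest earlier result is due to Widom [17], who found the eigenvalue asymptotics of such convolution operators on an interval. Polynomial eigenspaces also occur in the flat limit of kernel matrices [3]. For convolutions, the gain in accuracy from a bounded support is known: see Meister [12] for density deconvolution and Isaev and Novikov [8] for Fourier synthesis. Logarithmic stability for sources in media with a compactly supported inhomogeneity is proved in [10]. For variable coefficients we know of no earlier determination of the eigenvalue asymptotics, the eigenspaces or the source sets of (1.3).

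Section 2 contains the assumptions and the construction of the $L$-polynomials. In Section 3 we prove the Carleman estimate and two consequences, and in Section 4 the main theorem. Source conditions are characterized in Section 5, and the rule of Raus is studied in Section 6. In Section 7 we return to heat conduction.

## 2. Assumptions and $L$-polynomials

All functions are real, and $\Omega\subset\mathbb R^d$ is non-empty, bounded and open. For $z\in\mathbb R^d$ we write $r=|z|$ and $\langle z\rangle=(1+r^2)^{1/2}$. The norm of $L^2(\omega)$ is $\|\cdot\|_\omega$, and that of $L^2(\mathbb R^d)$ is $\|\cdot\|$. Positive constants $C,c$ may change from line to line. They do not depend on the large parameters $n,\tau$ or on the functions being estimated.

**Assumption A1.** We have $d\ge2$. The matrix function $a$ is symmetric, Lipschitz and uniformly positive definite on $\mathbb R^d$, and for some $\sigma\in(0,1]$

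$$|a(z)-I|+\langle z\rangle|\nabla a(z)|\le C\langle z\rangle^{-\sigma}\quad\text{a.e.}$$

**Assumption A2.** The function $f:[0,\infty)\to[0,1]$ is non-increasing with $f(0+)=1$, and $K(\tau)=\sup\{k:f(k)\ge e^{-\tau}\}$ satisfies

- (i) $K(\tau)/\tau\to0$ as $\tau\to\infty$;
- (ii) $K(2\tau)\le CK(\tau)$ for large $\tau$.

Under A1, $L$ is self-adjoint, non-negative and injective with domain $H^2(\mathbb R^d)$. We put $D=\sqrt L$ and denote by $G_K$ the spectral projector of $D$ for $[0,K)$. The operator (1.3) is compact, and $0\le A\le I$. Under A2 we define

$$\ell(\tau)=\ln\Big(e+\frac{\tau}{K(\tau)}\Big),\qquad N(\tau)=\frac{\tau}{2\ell(\tau)}. \tag{2.1}$$

The function $N$ increases to infinity. For fixed $s>0$ and $\tau\to\infty$,

$$\ell(\tau)\to\infty,\quad \ell(s\tau)=\ell(\tau)+O(1),\quad N(\tau)=o(\tau),\quad N(s\tau)\sim sN(\tau). \tag{2.2}$$

Let $X_\gamma$ be the Hilbert space with norm $\|\langle z\rangle^{-\gamma-d/2}u\|$. Let $Y_\gamma$ be the space of all $u$ with $\partial^\beta u\in X_{\gamma-|\beta|}$ for $|\beta|\le2$. By a theorem of McOwen [11], if $\gamma=n+\frac12$ with an integer $n\ge0$, then $\Delta:Y_\gamma\to X_{\gamma-2}$ is surjective and its kernel consists of the harmonic polynomials of degree at most $n$. This kernel has dimension $h_n=\binom{n+d}d-\binom{n-2+d}d$.

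**Lemma 2.1.** *Let Assumption A1 hold, $n\ge1$ and $\gamma=n+\frac12$. Then $L:Y_\gamma\to X_{\gamma-2}$ is surjective and its kernel has dimension $h_n$.*

**Proof.** McOwen's theorem gives $\|u\|_{Y_\gamma}\le C(\|\Delta u\|_{X_{\gamma-2}}+\|u\|_{r<1})$. By A1,

$$\|(L+\Delta)u\|_{X_{\gamma-2}}\le C\rho^{-\sigma}\|u\|_{Y_\gamma}+C_\rho\|u\|_{H^2(r<\rho)}.$$

Put $L_s=-\Delta+s(L+\Delta)$ for $0\le s\le1$. For large $\rho$, these bounds and the interior $H^2$ estimate yield

$$\|u\|_{Y_\gamma}\le C\big(\|L_su\|_{X_{\gamma-2}}+\|u\|_{r<2\rho}\big).$$

Hence every $L_s$ has closed range and finite dimensional kernel. The index is independent of $s$, and so equals $h_n$.

If $v$ annihilates the range of $L$, then $\langle z\rangle^{\gamma-2+d/2}v\in L^2$, and in particular $v\in L^2$. By self-adjointness $v\in H^2$ and $Lv=0$, so that $v=0$. ■

**Definition 2.2.** Let $\mathcal P_{-1}=\{0\}$, let $\mathcal P_0$ consist of the constants, and put

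$$\mathcal P_n=\{u\in Y_{n+1/2}:\ Lu\in\mathcal P_{n-2}\}\qquad(n\ge1).$$

The elements of $\mathcal P_n$ are called *$L$-polynomials of degree at most $n$*.

Induction and Lemma 2.1 give, for $n\ge1$,

$$\mathcal P_{n-1}\subset\mathcal P_n,\qquad L\mathcal P_n=\mathcal P_{n-2},\qquad\dim\mathcal P_n=\binom{n+d}{d}. \tag{2.3}$$

For $a=I$ we recover the algebraic polynomials. Similar spaces are familiar in periodic homogenization [2].

We need two further tools. The first uses finite propagation speed in the manner of [5]. Put $c_a=\sup|a|^{1/2}$ and $\omega_T=\{z:\operatorname{dist}(z,\omega)<c_aT\}$.

**Lemma 2.3.** *Let Assumption A1 hold, let $\omega$ be bounded and open, $T>0$, $n\geq 1$ and $u\in\mathcal P_n$. Then*

$$w(t):=\sum_{j\le n/2}\frac{(-t^2)^j}{(2j)!}L^ju=\cos(tD)(1_{\omega_T}u)\quad\text{on }\omega\quad(|t|\le T), \tag{2.4}$$

$$\|L^ju\|_\omega\le(n/T)^{2j}\|u\|_{\omega_T}. \tag{2.5}$$

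**Proof.** Both sides of (2.4) solve $w_{tt}+Lw=0$ and have the same Cauchy data in $\omega_T$. The propagation speed is at most $c_a$, which proves (2.4). Thus $w$ is a polynomial of degree at most $n$ with values in $L^2(\omega)$, bounded on $[-T,T]$ by $\|u\|_{\omega_T}$. Now (2.5) follows from V. Markov's inequality $|q^{(i)}(0)|\le n^i\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $n$ (see [16]). ■

The second tool is the stability of the elliptic Cauchy problem. Let $\omega\subset\{r<\rho\}$ be non-empty and open, and let $\mathcal Z=(-1,1)\times\{r<\rho+1\}$. There are $C$ and $\vartheta\in(0,1)$ such that every weak solution of $\partial_s^2U=LU$ in $\mathcal Z$ with $U(0,\cdot)=0$ satisfies

$$\|\partial_sU(0,\cdot)\|_{r<\rho}\le C\,\|\partial_sU(0,\cdot)\|_\omega^{\vartheta}\,\|U\|_{\mathcal Z}^{1-\vartheta}. \tag{2.6}$$

For Lipschitz coefficients this follows from [1]. Theorem 1.7 there bounds $U$ on a small ball by a right-hand side of this form, and Theorem 5.1 there propagates the bound to $(-\frac12,\frac12)\times\{r<\rho+\frac12\}$. The interior $H^2$ estimate and the trace theorem then give (2.6).

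The following consequence goes back to the method of Lebeau and Robbiano [9].

**Lemma 2.4.** *Let Assumption A1 hold. For every $\rho>0$ there is $C_0\ge1$ such that*

$$\|g\|\le e^{C_0\Lambda}\|g\|_{r>\rho}\qquad(\Lambda\ge1,\ g\in R(G_\Lambda)).$$

**Proof.** Apply (2.6) to $U=D^{-1}\sinh(sD)g$, with $\rho+1$ in place of $\rho$ and $\omega=\{\rho<r<\rho+1\}$. This gives $\|g\|_{r<\rho}\le Ce^\Lambda\|g\|_{r>\rho}^\vartheta\|g\|^{1-\vartheta}$. The same bound holds trivially for $\|g\|_{r>\rho}$. Add the two bounds and divide by $\|g\|^{1-\vartheta}$. ■

## 3. A Carleman estimate for high powers

A Carleman estimate for $L$ with parameter $n$ gains a factor $n^{3/2}$, whereas the order of $L$ suggests $n^2$. Applying it $m$ times therefore loses $n^{m/2}$. We need $m$ of order $n$ and can only afford a loss $C^n$. For this reason we apply the commutator argument to the whole chain $v,Lv,\dots,L^{m-1}v$ at once. The convexification of the weight is that of Hörmander [7].

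**Theorem 3.1.** *Let Assumption A1 hold and $0<\varepsilon<\sigma$. For every sufficiently large $R$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le m\le n$ and $b\in\mathbb R$ satisfy*

$$\varepsilon n\le|b+(2+\varepsilon)i|\le2n\qquad(0\le i<m).$$

*Suppose that $L^iv\in H^2_{\rm loc}(\mathbb R^d)$ and $\langle z\rangle^{b+(2+\varepsilon)i}L^iv\in L^2(\mathbb R^d)$ for $0\le i<m$, and that $L^mv=0$ for $r>R$. Then*

$$\|\langle z\rangle^{b-2}v\|\le C^n\max_{0\le i<m}n^{-2i}\|L^iv\|_{r<4R}. \tag{3.1}$$

**Proof.** In the first two steps, gradients, integrals and norms refer to the cylinder $\mathbb R\times S^{d-1}$ with $t=\ln r$. All functions $w,w_j$ belong to $H^2$ and have compact support in $t>\ln R$. The constants in these two steps do not depend on $R$.

*Step 1: a single equation.* Put $\nu=\frac{d-2}2$ and let $\mathbf e=\partial_t$, a parallel unit vector field. We identify the tangent spaces of the cylinder with $\mathbb R^d$ in the natural way. Then

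$$r^2L=-e^{-2\nu t}\operatorname{div}(e^{2\nu t}a\nabla),$$

and both $a-I$ and its covariant derivative are $O(e^{-\sigma t})$. For $1\le j\le m$ let

$$\mu=e^{-\varepsilon t},\qquad b_j=b+(2+\varepsilon)(m-j),\qquad\psi_j=b_jt+n\mu .$$

For large $R$ we have $\varepsilon n/2\le|\psi_j'|\le3n$. The second derivative $\psi''=\varepsilon^2n\mu$ does not depend on $j$. Define

$$Z_j=\psi_j'\,a\mathbf e,\qquad V_j=(\psi_j'^2-\nu^2)\,\mathbf e\cdot a\mathbf e,$$

$$S_j=-\operatorname{div}(a\nabla)-V_j,\qquad W_j=2Z_j\cdot\nabla+\psi''.$$

Direct computation gives

$$P_j:=e^{\psi_j+\nu t}\,r^2L\,e^{-\psi_j-\nu t}=S_j+W_j+q_j, \tag{3.2}$$

where $q_j=\psi''(\mathbf e\cdot a\mathbf e-1)+(\psi_j'+\nu)\operatorname{div}(a\mathbf e)=O(ne^{-\sigma t})$. We use the norm

$$[w]^2=n\int\mu\,(|\nabla w|^2+n^2w^2).$$

Omit the index $j$ for the moment. Integration by parts, which involves only first derivatives of $a$, gives

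$$\begin{aligned}(Sw,Ww)=\int\Big\{&2(\nabla_{a\nabla w}Z)\cdot\nabla w-(\nabla_Za)\nabla w\cdot\nabla w+\psi'''w\,a\mathbf e\cdot\nabla w\\&+(\psi''-\operatorname{div}Z)(a\nabla w\cdot\nabla w-Vw^2)+(Z\cdot\nabla V)w^2\Big\}.\end{aligned}$$

Here $\nabla Z-\psi''\mathbf e\otimes\mathbf e$, $\nabla_Za$ and $\psi''-\operatorname{div}Z$ are $O(ne^{-\sigma t})$, and $Z\cdot\nabla V=2\psi'^2\psi''+O(n^3e^{-\sigma t})$. Consequently,

$$(Sw,Ww)=2\int\psi''(w_t^2+\psi'^2w^2)+O(R^{\varepsilon-\sigma}+n^{-1})[w]^2.$$

Since $(Ww,\psi''w)=\int(\psi''^2-\operatorname{div}(\psi''Z))w^2=O(n^{-1})[w]^2$, we also have

$$((S+W)w,\psi''w)=\int\psi''(|\nabla w|^2-\psi'^2w^2)+O(R^{\varepsilon-\sigma}+n^{-1})[w]^2.$$

Adding these relations, we obtain for large $R$ and $n$

$$(S_jw,W_jw)+((S_j+W_j)w,\psi''w)\ge\tfrac15\varepsilon^4[w]^2. \tag{3.3}$$

*Step 2: the chain.* Let $\theta\in(0,1)$, to be chosen below, and put

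$$k_j=\theta n^{3/2}(m+1-j)^{1/2}.$$

Then $k_j\le\theta n^2$, $k_{m+1}=0$ and $k_j^2-k_{j+1}^2=\theta^2n^3$. Given $w_1,\dots,w_m$, set $w_0=w_{m+1}=0$ and

$$F_j=(S_j+W_j)w_j-k_j\mu w_{j-1},\qquad \tilde F_j=(S_j-W_j)w_j-k_{j+1}\mu w_{j+1}.$$

Expanding the squares, we find

$$\begin{aligned}\sum_{j=1}^m\big(\|F_j\|^2-\|\tilde F_j\|^2\big)={}&4\sum_{j=1}^m(S_jw_j,W_jw_j)\\&+\sum_{j=2}^mk_j^2\big(\|\mu w_{j-1}\|^2-\|\mu w_j\|^2\big)-2\sum_{j=2}^mk_jI_j,\end{aligned} \tag{3.4}$$

where

$$I_j=((S_j+W_j)w_j,\mu w_{j-1})-(\mu w_j,(S_{j-1}-W_{j-1})w_{j-1}).$$

Summation by parts shows that the second sum on the right of (3.4) is at least $-\theta^2\sum[w_j]^2$. In $I_j$ the leading terms cancel. Indeed,

$$\begin{aligned}I_j=\int\Big\{&(w_{j-1}\nabla w_j-w_j\nabla w_{j-1})\cdot a\nabla\mu+2\mu w_j(Z_{j-1}-Z_j)\cdot\nabla w_{j-1}\\&+\big(\mu(V_{j-1}-V_j)+2\mu\psi''-2\operatorname{div}(\mu Z_j)\big)w_jw_{j-1}\Big\}.\end{aligned}$$

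Since $Z_{j-1}-Z_j=O(1)$, $V_{j-1}-V_j=O(n)$ and $\operatorname{div}(\mu Z_j)=O(n\mu)$, we get $k_j|I_j|\le C\theta[w_j][w_{j-1}]$. Moreover, by the definition of $F_j$,

$$4((S_j+W_j)w_j,\psi''w_j)\le\|F_j\|^2+4n^{-1}[w_j]^2+4\theta[w_{j-1}][w_j].$$

Combining these bounds with (3.3) and (3.4), and dropping $\|\tilde F_j\|^2$, we arrive at

$$\tfrac45\varepsilon^4\sum[w_j]^2\le2\sum\|F_j\|^2+C(\theta+n^{-1})\sum[w_j]^2.$$

We now fix a sufficiently small $\theta$. Since $\|q_jw_j\|^2\le Cn^{-1}[w_j]^2$, it follows for large $n$ that

$$\sum[w_j]^2\le C\sum\|P_jw_j-k_j\mu w_{j-1}\|^2. \tag{3.5}$$

*Step 3: return to $\mathbb R^d$.* Let $v_1,\dots,v_m\in H^2$ have compact support in $r>R$. Put $v_0=0$ and $g_j=Lv_j-v_{j-1}$. We apply (3.5) to $w_j=c_je^{\psi_j+\nu t}v_j$, where $c_m=1$ and $c_{j-1}=c_j/k_j$. Since $b_{j-1}=b_j+2+\varepsilon$,

$$P_jw_j-k_j\mu w_{j-1}=c_je^{\psi_j+(\nu+2)t}g_j.$$

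Furthermore $1\le e^{n\mu}\le e^n$, and

$$c_{m-i}=n^{-2i}\theta^{-i}(n^i/i!)^{1/2}\le C^nn^{-2i}.$$

In terms of Euclidean norms, (3.5) therefore yields

$$\|r^{b-2}v_m\|\le C^n\max_jn^{-2(m-j)}\|r^{b_j+1}g_j\|. \tag{3.6}$$

Take $v_j=\chi\,\zeta(\cdot/\rho)\,L^{m-j}v$ with smooth cut-off functions $\chi,\zeta$. Here $\chi=0$ for $r<2R$ and $\chi=1$ for $r>3R$, while $\zeta=1$ for $r<1$ and $\zeta=0$ for $r>2$. For large $\rho$, $g_j$ is the sum of two commutator terms, which we estimate by Caccioppoli's inequality.

The term involving $\zeta$ contributes to $\|r^{b_j+1}g_j\|$ at most a multiple, independent of $\rho$, of

$$\rho^{b_j-1}\|L^{m-j}v\|_{\rho/2<r<4\rho}+\rho^{b_j+1}\|L^{m-j+1}v\|_{\rho/2<r<4\rho}.$$

By hypothesis this tends to zero as $\rho\to\infty$. The term involving $\chi$ contributes at most

$$C^n\big(\|L^{m-j}v\|_{R<r<4R}+\|L^{m-j+1}v\|_{R<r<4R}\big),$$

and the last norm vanishes for $j=1$. This proves (3.1) for the part of the norm over $r>3R$. For the remaining part it is trivial. ■

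Our first application bounds an $L$-polynomial on large balls by its values on an arbitrary open set.

**Proposition 3.2.** *Let Assumption A1 hold, let $\omega$ be non-empty, bounded and open, and let $0<\varepsilon<1$. Then, for all large $n$,*

$$\|u\|_{r<T}\le C^nT^{(1+\varepsilon)n}\|u\|_\omega\qquad(u\in\mathcal P_n,\ T\ge1), \tag{3.7}$$

*with $C$ independent of $T$.*

**Proof.** Apply Theorem 3.1 with $\varepsilon_1=\frac13\min(\varepsilon,\sigma)$ in place of $\varepsilon$, with $m=\lfloor n/2\rfloor+1$ and $b=-(1+2\varepsilon_1)n$. Its hypotheses hold for large $n$, because $L^mu=0$, $L^iu\in X_{n-2i+1/2}$ and

$$-2n\le b+(2+\varepsilon_1)i\le-(n-2i)-\tfrac32\varepsilon_1n\qquad(0\le i\le n/2).$$

Fix $\rho\ge4R+c_a$ with $\omega\subset\{r<\rho\}$. By (2.5), the maximum in (3.1) is at most $\|u\|_{r<\rho}$. Hence

$$\|u\|_{r<T}\le C^nT^{(1+\varepsilon)n}\|u\|_{r<\rho}. \tag{3.8}$$

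The function $U=\sum_js^{2j+1}L^ju/(2j+1)!$ solves $\partial_s^2U=LU$, with $U(0)=0$ and $\partial_sU(0)=u$. By (2.5) and (3.8),

$$\|U\|_{\mathcal Z}\le2e^n\|u\|_{r<\rho+1+c_a}\le C^n\|u\|_{r<\rho}.$$

Thus (2.6) gives $\|u\|_{r<\rho}\le C^n\|u\|_\omega$. Inserting this into (3.8) proves (3.7). ■

Our second application shows that a function orthogonal to $\mathcal P_n$ has very little mass at low frequencies.

**Proposition 3.3.** *Let Assumption A1 hold and $0<\varepsilon<1$. Let $n$ be large and $m=\lfloor(1-\varepsilon)n/2\rfloor$. If $x\in L^2(\Omega)$ is orthogonal to $\mathcal P_n$, then*

$$\|G_Kx\|\le C^n(K/n)^{2m}\|x\|\qquad(K>0), \tag{3.9}$$

*with $C$ independent of $K$.*

**Proof.** Starting from $v_0=x$, we construct $v_1,\dots,v_m$ such that

$$\langle z\rangle^{n-2j+(d+1)/2}v_j\in L^2,\qquad v_j\perp\mathcal P_{n-2j},\qquad Lv_j=v_{j-1}.$$

Suppose $v_{j-1}$ is given. The functional $u\mapsto\int uv_{j-1}$ is bounded on $Y_{n-2j+5/2}$. It vanishes on the kernel of $L$, which is contained in $\mathcal P_{n-2j+2}$. By Lemma 2.1 it has the form $u\mapsto\int(Lu)v_j$, with $v_j$ in the dual of $X_{n-2j+1/2}$. This is the first property, and the second follows from (2.3). Since $v_j\in L^2$, self-adjointness gives $v_j\in H^2$ and $Lv_j=v_{j-1}$.

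Put $v=v_m$. For $1\le\Lambda\le n$ let $\eta=\Lambda^{-2m}\|x\|$. By the spectral theorem,

$$\|(I-G_\Lambda)v\|\le\eta,\qquad\|L^iv\|\le\Lambda^{2i}(\|v\|+\eta)\quad(0\le i<m).$$

We apply Theorem 3.1 with $\varepsilon_1=\frac12\min(\varepsilon,\sigma)$ in place of $\varepsilon$, with $b=\varepsilon_1n$, and with $R$ so large that $\Omega\subset\{r<R\}$. This is allowed because $b+(2+\varepsilon_1)i\le n-2(m-i)$. We obtain

$$\|\langle z\rangle^{\varepsilon_1n-2}v\|\le C^n(\|v\|+\eta).$$

Hence there is a radius $\rho$, independent of $n$ and $\Lambda$, such that $\|v\|_{r>\rho}\le e^{-2n}(\|v\|+\eta)$ for large $n$.

Let $C_0$ be the constant of Lemma 2.4 for this $\rho$, and choose $\Lambda=n/C_0$. Then

$$\|v\|\le\eta+e^n(\|v\|_{r>\rho}+\eta)\le(1+e^n)\eta+e^{-n}(\|v\|+\eta).$$

Therefore $\|v\|\le C^nn^{-2m}\|x\|$. Since $\|G_Kx\|=\|G_KL^mv\|\le K^{2m}\|v\|$, we obtain (3.9). ■

## 4. Eigenspaces and eigenvalues

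By Proposition 3.2, restriction to $\Omega$ is injective on each $\mathcal P_n$, so we may regard $\mathcal P_n$ as a subspace of $L^2(\Omega)$. Letting $n\to\infty$ in (3.9) shows that the union of these subspaces is dense.

For real $s\ge0$ let $Q_s$ be the orthogonal projector of $L^2(\Omega)$ onto $\mathcal P_{\lfloor s\rfloor}$, and let

$$\mathcal E_s(x)=\|x-Q_sx\|$$

be the error of best approximation. Let $\Pi_\tau$ be the spectral projector of $A$ for $[e^{-\tau},1]$. We can now prove our main result.

**Theorem 4.1.** *Let $A$ be given by (1.3), let Assumptions A1 and A2 hold and let $N$ be given by (2.1). For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $\tau$,*

$$\|(I-\Pi_\tau)\,Q_{(1-\varepsilon)N(\tau)}\|\le e^{-c\tau},\qquad\|\Pi_\tau\,(I-Q_{(1+\varepsilon)N(\tau)})\|\le e^{-c\tau}. \tag{4.1}$$

**Proof.** We start with the second estimate. Let $n=\lfloor(1+\varepsilon)N(\tau)\rfloor$ and $K=2K(2\tau)$, so that $f<e^{-2\tau}$ on $[K,\infty)$. By A2 and (2.2), $\ln(n/K)\sim\ell(\tau)$ and $C^n=e^{o(\tau)}$. Let $x\perp\mathcal P_n$ be a unit vector. Proposition 3.3, with $\varepsilon/4$ in place of $\varepsilon$, gives

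$$\|G_Kx\|^2\le\exp\big(-(1-\tfrac\varepsilon4)(1+\varepsilon)\tau+o(\tau)\big).$$

As $(1-\frac\varepsilon4)(1+\varepsilon)\ge1+\frac\varepsilon2$, we obtain for large $\tau$

$$(Ax,x)\le\|G_Kx\|^2+e^{-2\tau}\le e^{-(1+\varepsilon/3)\tau}. \tag{4.2}$$

The second estimate follows, since $\|\Pi_\tau x\|^2\le e^\tau(Ax,x)$.

For the first estimate put

$$n=\lfloor(1-\varepsilon)N(\tau)\rfloor,\quad m=\lfloor n/2\rfloor+1,\quad q=\lceil\tau/m\rceil,\quad K=K(\varepsilon\tau/4),$$

and define

$$\xi(k)=\Big(\frac{\sin(ek/K)}{ek/K}\Big)^q,\qquad\Psi=\sum_{i=m}^{2m}\binom{2m}i\xi^i(1-\xi)^{2m-i}.$$

Then $|\Psi|\le9^m|\xi|^m$. Hence $|\Psi|\le9^m$ on $\mathbb R$ and $|\Psi|\le9^me^{-\tau}$ on $[K,\infty)$. Moreover,

$$\Psi(k)=\int\cos(tk)\,d\omega(t)$$

for an even signed measure $\omega$ on $[-T,T]$, where $T=2mqe/K\le C\tau/K$. Since $1-\Psi$ contains the factor $(1-\xi)^{m+1}$, we have $\Psi(k)=1+O(k^{2m+2})$ at the origin. Thus integration against $\omega$ evaluates every polynomial of degree at most $n$ at $t=0$.

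Let $u\in\mathcal P_n$ with $\|u\|_\Omega=1$, and put $\tilde u=1_{\Omega_T}u$. Integrating (2.4) against $\omega$ gives

$$u=\Psi(D)\tilde u\quad\text{on }\Omega.$$

The set $\Omega_T$ lies in a ball about the origin of radius $e^{\ell(\tau)+O(1)}$. Proposition 3.2, with $\varepsilon/2$ in place of $\varepsilon$, therefore yields

$$\|\tilde u\|\le\exp\big((1-\tfrac\varepsilon2)\tfrac\tau2+o(\tau)\big).$$

Now let $x\in R(I-\Pi_\tau)$ be a unit vector. Since $f\ge e^{-\varepsilon\tau/4}$ on $[0,K)$,

$$\|G_Kx\|^2\le e^{\varepsilon\tau/4}(Ax,x)\le e^{-(1-\varepsilon/4)\tau}.$$

Consequently,

$$|(x,u)|\le\|\Psi(D)x\|\,\|\tilde u\|\le9^m(\|G_Kx\|+e^{-\tau})\|\tilde u\|\le e^{-\varepsilon\tau/8+o(\tau)}.$$

This proves the first estimate. ■

In particular, for large $\tau$ and all $x\in L^2(\Omega)$,

$$\mathcal E_{(1+\varepsilon)N(\tau)}(x)-e^{-c\tau}\|x\|\le\|(I-\Pi_\tau)x\|\le\mathcal E_{(1-\varepsilon)N(\tau)}(x)+e^{-c\tau}\|x\|. \tag{4.3}$$

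The right-hand side tends to zero, so $A$ is injective. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1,*

$$\#\{j:\lambda_j\ge e^{-\tau}\}\sim\frac{N(\tau)^d}{d!}\qquad(\tau\to\infty). \tag{4.4}$$

**Proof.** By (4.1), $\Pi_\tau$ is injective on the range of $Q_{(1-\varepsilon)N(\tau)}$, and $Q_{(1+\varepsilon)N(\tau)}$ is injective on the range of $\Pi_\tau$. Compare dimensions by means of (2.3) and let $\varepsilon\to0$. ■

Let us note two special cases. For $f(k)=e^{-k^\beta}$ with $\beta>1$ we have $N(\tau)\sim\frac{\beta}{2(\beta-1)}\frac{\tau}{\ln\tau}$. For band limitation, $f=1_{[0,K_0]}$, we have $N(\tau)\sim\frac\tau{2\ln\tau}$.

Our next theorem shows that the location of the measurements does not affect these asymptotics. Measuring in the whole space gains exactly a factor two in the degree.

**Theorem 4.3.** *Let Assumptions A1 and A2 hold. Define $Fx=(f(D)x)|_{\Omega'}$ for $x\in L^2(\Omega)$, and replace $A$ by $(F^*F)^{1/2}$.*

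- *(i) If $\Omega'$ is non-empty, bounded and open, then (4.1) and (4.4) remain true.*
- *(ii) If $\Omega'=\mathbb R^d$, then they hold with $2N$ in place of $N$.*

**Proof.** (i) Let $\|x\|=1$, $g=f(D)x$ and $n=\lfloor\frac32N(6\tau)\rfloor$. We apply (4.2) to the set $\Omega\cup\Omega'$. For every unit vector $h\in L^2(\Omega\cup\Omega')$ orthogonal to $\mathcal P_n$ it gives

$$|(g,h)|\le(f(D)h,h)^{1/2}\le e^{-3\tau}.$$

Hence $\|g-u\|_{\Omega\cup\Omega'}\le e^{-3\tau}$ for some $u\in\mathcal P_n$. By Proposition 3.2, the norms of $u$ on $\Omega$ and on $\Omega'$ agree up to a factor $C^n=e^{o(\tau)}$. With $A$ as in (1.3), it follows that

$$\|Ax\|\le e^{o(\tau)}(\|Fx\|+e^{-3\tau}),\qquad\|Fx\|\le e^{o(\tau)}(\|Ax\|+e^{-3\tau}).$$

Let $\Pi'_\tau$ be the spectral projector of $(F^*F)^{1/2}$ for $[e^{-\tau},1]$, and let $\varepsilon<\frac13$. We use the first inequality on $R(I-\Pi'_\tau)$ and the second on $R(I-\Pi_{(1+\varepsilon)\tau})$. This gives

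$$\|\Pi_{(1-\varepsilon)\tau}(I-\Pi'_\tau)\|+\|\Pi'_\tau(I-\Pi_{(1+\varepsilon)\tau})\|\le e^{-\varepsilon\tau+o(\tau)}.$$

Together with Theorem 4.1 and (2.2), this proves (4.1) for $\Pi'_\tau$ with $3\varepsilon$ in place of $\varepsilon$. Relation (4.4) follows as before.

(ii) Here $F^*F$ is the operator (1.3) for the function $f^2$. This function satisfies A2, and its function (2.1) is asymptotic to $N$. Apply Theorem 4.1 and Corollary 4.2 at the level $2\tau$. ■

## 5. General source conditions

We call a non-decreasing function $\varphi:(0,1]\to(0,\infty)$ a source function of *logarithmic type* if $\varphi(\lambda^2)\ge c\varphi(\lambda)$. Examples are $[\ln\frac e\lambda]^{-p}$ and

$$\varphi_p(\lambda)=N\big(\ln\tfrac e\lambda\big)^{-p}\qquad(p>0). \tag{5.1}$$

Put $x_0=Q_0x$ and $x_n=(Q_n-Q_{n-1})x$. Choose a non-decreasing sequence $\tau_n>0$ with $N(\tau_n)\sim n$. By (2.2), one possibility is $\tau_n=\inf\{\tau\ge1:N(\tau)\ge n\}$. The sign $\asymp$ stands for two-sided bounds with positive constants.

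**Theorem 5.1.** *Let Assumptions A1 and A2 hold and let $\varphi$ be of logarithmic type. Then $x\in R(\varphi(A))$ if and only if the series below converges, and*

$$\|\varphi(A)^{-1}x\|^2\asymp\sum_{n=0}^\infty\frac{\|x_n\|^2}{\varphi(e^{-\tau_n})^2}. \tag{5.2}$$

**Proof.** The function $\Phi(\tau)=\varphi(e^{-\tau})^{-2}$ is non-decreasing and satisfies $\Phi(2\tau)\le C\Phi(\tau)$. Hence it grows at most polynomially. Replacing it by an equivalent function, we may assume that it is continuous. With $m_A(\tau)=\|(I-\Pi_\tau)x\|^2$ we have

$$\|\varphi(A)^{-1}x\|^2=\Phi(0)\|x\|^2+\int_0^\infty m_A(\tau)\,d\Phi(\tau), \tag{5.3}$$

where both sides may be infinite.

Define $A_0x=\sum e^{-\tau_n}x_n$. The right-hand side of (5.2) is $\|\varphi(A_0)^{-1}x\|^2$. For large $\tau$ we have $m_{A_0}(\tau)=\mathcal E_{n(\tau)}(x)^2$, where $n(\tau)=\max\{n:\tau_n\le\tau\}\sim N(\tau)$. Thus (4.3) with $\varepsilon=\frac14$ gives, for all $\tau\ge0$,

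$$m_A(\tau)\le2m_{A_0}(\tau/2)+Ce^{-c\tau}\|x\|^2,$$

and the same with $A$ and $A_0$ interchanged. Since $m_{A_0}(\tau/2)=m_{A_0^2}(\tau)$, formula (5.3) yields

$$\|\varphi(A)^{-1}x\|^2\le2\|\varphi(A_0^2)^{-1}x\|^2+C\|x\|^2\le C\|\varphi(A_0)^{-1}x\|^2.$$

The converse inequality follows in the same way. ■

For the functions (5.1) we obtain

$$\|\varphi_p(A)^{-1}x\|^2\asymp\sum_{n\ge0}(1+n)^{2p}\|x_n\|^2\asymp\|x\|^2+\sum_{n\ge1}n^{2p-1}\mathcal E_n(x)^2. \tag{5.4}$$

So $R(\varphi_p(A))$ does not depend on $f$. We compare it with the Sobolev space $H^p(\Omega)$, defined as the space of restrictions of elements of $H^p(\mathbb R^d)$.

**Corollary 5.2.** *Let Assumptions A1 and A2 hold. Let $0<p<2$, or let $p>0$ and $a\in C^\infty$. Then*

$$H^p(\Omega)\subset R(\varphi_p(A))\subset H^p_{\rm loc}(\Omega),\qquad\|\varphi_p(A)^{-1}x\|\le C\|x\|_{H^p(\Omega)}.$$

**Proof.** A function $x\in H^p(\Omega)$ has an extension $\tilde x$, supported in a fixed ball, with $\|\tilde x\|+\|D^p\tilde x\|\le C\|x\|_{H^p(\Omega)}$. This follows by multiplication with a cut-off function and interpolation between even orders.

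By Proposition 3.3 with $\varepsilon=\frac12$, there is $c>0$ such that $\|G_{cn}h\|\le e^{-n}\|h\|$ for all $h\in L^2(\Omega)$ orthogonal to $\mathcal P_n$ and all large $n$. Taking the supremum of $(\tilde x,h)$ over such unit vectors gives

$$\mathcal E_n(x)\le e^{-n}\|\tilde x\|+\|(I-G_{cn})\tilde x\|.$$

Inserting this into (5.4) proves the first inclusion and the norm estimate.

Conversely, let $x\in R(\varphi_p(A))$. Write $x=\sum u_i$ with $u_0=Q_1x$ and $u_i=(Q_{2^i}-Q_{2^{i-1}})x$. By (5.4), $\sum4^{ip}\|u_i\|_\Omega^2<\infty$. Let $\chi\in C_0^\infty(\Omega)$ and let $l$ be the least integer with $2l>p$. By (2.5) and interior regularity,

$$\|\chi u_i\|_{H^{2l}}\le C\,2^{2li}\|u_i\|_\Omega.$$

The $J$-method of interpolation [4] now shows that $\chi x\in(L^2,H^{2l})_{p/(2l),2}=H^p$. ■

If $a=I$ and $\Omega$ is the unit ball, the behaviour at the boundary can be made explicit as well. The Legendre operator $-\operatorname{div}((I-z\otimes z)\nabla)$ multiplies $x_n$ by $n(n+d)$. By (5.4), $R(\varphi_p(A))$ is then the domain of its power $p/2$.

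## 6. A posteriori parameter choice

Put $B_\alpha=\alpha(A+\alpha I)^{-1}$ and fix $\kappa>1$.

**Rule of Raus.** *If $\|y^\delta\|>\kappa\delta$, choose $\alpha$ as the solution of $\|B_\alpha^2y^\delta\|=\kappa\delta$. Otherwise put $\alpha=\infty$, $B_\alpha=I$ and $x_\alpha^\delta=0$.*

The following theorem requires no source condition. Its second part covers every scheme $g_\alpha(A)y^\delta$ with any parameter choice.

**Theorem 6.1.** *Let Assumptions A1 and A2 hold and $0<\varepsilon<1$. There are $c,\delta_0>0$ with the following property. Let $\|x^\dagger\|\le E$, $0<\delta\le\delta_0E$ and $\tau=\ln(E/\delta)$.*

*(i) If $\|y-y^\delta\|\le\delta$ and $\alpha$ is chosen by the rule of Raus, then*

$$\|x_\alpha^\delta-x^\dagger\|\le\frac\kappa{\kappa-1}\,\mathcal E_{(1-\varepsilon)N(\tau)}(x^\dagger)+E(\delta/E)^c.$$

*(ii) There are data with $\|y-y^\delta\|\le\delta$ such that, for every bounded Borel function $g$,*

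$$\|g(A)y^\delta-x^\dagger\|\ge\mathcal E_{(1+\varepsilon)N(\tau)}(x^\dagger)-E(\delta/E)^c.$$

**Proof.** (i) We first show that, for every $\beta>0$,

$$\|x_\alpha^\delta-x^\dagger\|\le\frac\kappa{\kappa-1}\|B_\beta x^\dagger\|+(\kappa+2)\frac\delta\beta. \tag{6.1}$$

This is the known quasi-optimality of the rule (see [14, 15]). The error is at most $\|B_\alpha x^\dagger\|+\delta/\alpha$. If $\alpha\le\beta$, then $\|B_\alpha x^\dagger\|\le\|B_\beta x^\dagger\|$ and

$$(\kappa-1)\delta\le\|B_\alpha^2y\|\le\alpha\|B_\alpha x^\dagger\|.$$

If $\alpha>\beta$, then $B_\beta\le B_\alpha$, and the identity $I=B_\beta+\beta^{-1}B_\beta A$ gives

$$\|B_\alpha x^\dagger\|\le\|B_\beta x^\dagger\|+\beta^{-1}\|B_\alpha^2y\|\le\|B_\beta x^\dagger\|+(\kappa+1)\delta/\beta.$$

In both cases (6.1) follows.

Now take $\beta=e^{-(1-\varepsilon/4)\tau}$. Then $\delta/\beta=Ee^{-\varepsilon\tau/4}$ and

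$$\|B_\beta x^\dagger\|\le\|(I-\Pi_{(1-\varepsilon/2)\tau})x^\dagger\|+Ee^{-\varepsilon\tau/4}.$$

It remains to apply (4.3), with $\varepsilon/4$ in place of $\varepsilon$, and (2.2).

(ii) Let $y^\delta=A\Pi_\tau x^\dagger$. Then $\|y-y^\delta\|\le e^{-\tau}E=\delta$ and $g(A)y^\delta\in R(\Pi_\tau)$. The error is therefore at least $\|(I-\Pi_\tau)x^\dagger\|$, and (4.3) completes the proof. ■

For a convex symmetric set $M$, the worst case error of any method on $M$ is at least the *modulus of continuity*

$$\omega(\delta,M)=\sup\{\|x\|:\ x\in M,\ \|Ax\|\le\delta\}.$$

**Corollary 6.2.** *Let Assumptions A1 and A2 hold. Let $M=M_{\varphi_p,E}$ with $p>0$, or let $M$ be the ball of radius $E$ in $H^p(\Omega)$ with $p$ as in Corollary 5.2. For small $\delta/E$,*

$$\omega(\delta,M)\asymp E\,N\big(\ln\tfrac E\delta\big)^{-p},$$

*and the worst case error on $M$ of (1.1) with the rule of Raus is of the same order.*

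**Proof.** By (5.4) and Corollary 5.2, every $x\in M$ satisfies $\|x\|\le CE$ and $\mathcal E_n(x)\le CEn^{-p}$. Theorem 6.1(i) gives the upper bound for the error, and hence for $\omega$.

For the lower bound let $\tau=\ln(E/\delta)$ and $n=\lceil2N(\tau)\rceil$. We choose a subspace $V$ as follows. In the first case let $V=\mathcal P_n$, so that $\|\varphi_p(A)^{-1}x\|\le Cn^p\|x\|$ on $V$. In the second case divide a fixed cube in $\Omega$ into $n^d$ equal cubes, and let $V$ be spanned by scaled copies of one test function, one in each cube. Then $\|x\|_{H^p(\Omega)}\le Cn^p\|x\|$ on $V$.

By (4.4), in both cases $\dim V$ exceeds the rank of $\Pi_\tau$ for large $\tau$. Hence there is $x\in V\cap M$ with $\Pi_\tau x=0$ and $\|x\|=cEn^{-p}\le E$. It satisfies $\|Ax\|\le e^{-\tau}E=\delta$. ■

## 7. Application

Consider the heat equation

$$u_t=\operatorname{div}(a\nabla u)\quad\text{in }\mathbb R^d\times(0,\infty),$$

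with an unknown initial temperature $x^\dagger$ that vanishes outside $\Omega$. The data are noisy values of $u(\cdot,t_0)$ on $\Omega$, where $t_0>0$. This is (1.3) with $f(k)=e^{-t_0k^2}$. Here $K(\tau)=\sqrt{\tau/t_0}$, so A2 holds and $N(\tau)\sim\tau/\ln\tau$.

**Theorem 7.1.** *For this problem, under Assumption A1, the following statements hold.*

*(i) The eigenvalues satisfy*

$$\ln\frac1{\lambda_j}\sim\frac1d\,(d!\,j)^{1/d}\ln j\qquad(j\to\infty).$$

*The singular values satisfy the same relation if the temperature is measured on any non-empty bounded open set. If it is measured on $\mathbb R^d$, the right-hand side is halved.*

*(ii) If $\varphi$ is of logarithmic type, then $x\in R(\varphi(A))$ if and only if $\sum\varphi(1/n!)^{-2}\|x_n\|^2<\infty$. For $\varphi(\lambda)=[\ln\frac e\lambda]^{-p}$ this means*

$$\sum_{n\ge2}(n\ln n)^{2p}\|x_n\|^2<\infty.$$

*(iii) Let $0<p<2$, or let $p>0$ and $a\in C^\infty$. If $\|x^\dagger\|_{H^p(\Omega)}\le E$ and $\alpha$ is chosen by the rule of Raus, then for small $\delta/E$*

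$$\|x_\alpha^\delta-x^\dagger\|\le CE\left[\frac{\ln\ln(E/\delta)}{\ln(E/\delta)}\right]^p.$$

*No method has a worst case error of smaller order on this set.*

**Proof.** Relations (4.4) and (2.2) imply $N(\ln\frac1{\lambda_j})\sim(d!\,j)^{1/d}$. Since $N(\tau)\sim n$ is equivalent to $\tau\sim n\ln n$, this proves the first assertion of (i). The others follow from Theorem 4.3. For (ii), take $\tau_n=\ln n!$ for large $n$ in Theorem 5.1. Part (iii) is Corollary 6.2. ■

Thus, apart from a power of the iterated logarithm, a bounded support squares the rate $[\ln\frac1\delta]^{-p/2}$ of [13], although the data are only taken on $\Omega$.

## 8. Concluding remarks

For the operators (1.3) under Assumptions A1 and A2, the roles of the ingredients separate. The medium and the region determine the spaces $\mathcal P_n$, and through (5.4) the meaning of smoothness. The function $f$ determines the degree $N(\ln\frac E\delta)$ that can be recovered at noise level $\delta$. Lavrentiev regularization with the rule of Raus reaches this degree asymptotically without computing a single $L$-polynomial. By Theorem 6.1(ii), no other scheme $g_\alpha(A)y^\delta$ reaches an asymptotically higher one for all admissible data.

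The results are asymptotic, and the level at which they take effect depends on the medium and on $\Omega$. Some assumption on the medium far from $\Omega$ is also necessary. If $L$ is the Dirichlet operator on a bounded domain containing $\Omega$, then Weyl's law and the minimax principle give $\ln(1/\lambda_j)\ge cj^{2/d}$ for heat conduction, so Theorem 7.1(i) fails. Periodic and random media are not covered by our proof, and we do not know the eigenvalue law for them.

## References

[1] Alessandrini, G., Rondi, L., Rosset, E. and S. Vessella: *The stability for the Cauchy problem for elliptic equations*. Inverse Problems 25 (2009), 123004.

[2] Avellaneda, M. and F.-H. Lin: *Un théorème de Liouville pour des équations elliptiques à coefficients périodiques*. C. R. Acad. Sci. Paris (Sér. I) 309 (1989), 245–250.

[3] Barthelmé, S. and K. Usevich: *Spectral properties of kernel matrices in the flat limit*. SIAM J. Matrix Anal. Appl. 42 (2021), 17–57.

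[4] Bergh, J. and J. Löfström: *Interpolation Spaces*. Berlin: Springer-Verlag 1976.

[5] Cheeger, J., Gromov, M. and M. Taylor: *Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds*. J. Diff. Geom. 17 (1982), 15–53.

[6] Hohage, T.: *Regularization of exponentially ill-posed problems*. Numer. Funct. Anal. Optim. 21 (2000), 439–464.

[7] Hörmander, L.: *Uniqueness theorems for second order elliptic differential equations*. Comm. Part. Diff. Equ. 8 (1983), 21–64.

[8] Isaev, M. and R. G. Novikov: *Hölder-logarithmic stability in Fourier synthesis*. Inverse Problems 36 (2020), 125003.

[9] Lebeau, G. and L. Robbiano: *Contrôle exact de l'équation de la chaleur*. Comm. Part. Diff. Equ. 20 (1995), 335–356.

[10] Li, P., Zhai, J. and Y. Zhao: *Stability for the acoustic inverse source problem in inhomogeneous media*. SIAM J. Appl. Math. 80 (2020), 2547–2559.

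[11] McOwen, R. C.: *The behavior of the Laplacian on weighted Sobolev spaces*. Comm. Pure Appl. Math. 32 (1979), 783–795.

[12] Meister, A.: *Deconvolving compactly supported densities*. Math. Methods Statist. 16 (2007), 63–76.

[13] Nair, M. T. and U. Tautenhahn: *Lavrentiev regularization for linear ill-posed problems under general source conditions*. Z. Anal. Anw. 23 (2004), 167–185.

[14] Plato, R. and U. Hämarik: *On pseudo-optimal parameter choices and stopping rules for regularization methods in Banach spaces*. Numer. Funct. Anal. Optim. 17 (1996), 181–195.

[15] Raus, T.: *Residue principle for ill-posed problems* (in Russian). Acta Comment. Univ. Tartuensis 672 (1984), 16–26.

[16] Rivlin, T. J.: *Chebyshev Polynomials*, 2nd ed. New York: Wiley 1990.

[17] Widom, H.: *Asymptotic behavior of the eigenvalues of certain integral equations II*. Arch. Rational Mech. Anal. 17 (1964), 215–229.
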